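# Continuous Optimal Quantization of Conditional Distributions

Claude

*Autonomous unpublished manuscript*

### How Many Leaves Does a Probabilistic Transformer Need?

**Abstract.** A tall probabilistic transformer outputs a mixture of point masses, one per leaf, whose weights and positions vary continuously with the input. We ask how many leaves it needs to compete, at every input, with the best $k$-point quantizer of a conditional distribution. On input spaces of dimension $d$, the worst-case number of leaves needed to come within a factor $1+\epsilon$ of the optimal $1$-Wasserstein error is
$$\Theta\big(d+k\min\{d,\ \log k,\ \log(1/\epsilon)\}\big).$$
The constants are absolute, and the case $\epsilon=0$ is included. In particular, every fixed accuracy is reached with $\Theta(k+d)$ leaves, whereas a partition of unity uses $k(d+1)$. The main tool is a continuous version of randomized rounding, proved by Morse theory.

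**Keywords:** Regular Conditional Distributions · Probabilistic Transformers · Optimal Quantization · Continuous Selections · Randomized Rounding

**MSC (2020):** 68T07 · 49Q22 · 54C65 · 55M10

## 1 Introduction

A model that predicts a conditional law must describe a probability measure by finitely many numbers. The probabilistic transformer of Kratsios [11] uses point masses. To approximate a continuous map $f:\mathcal X\to\mathcal P_1(\mathbb R^D)$, it covers $f(\mathcal X)$ by $N$ measures, quantizes each with $Q$ points, and mixes the resulting $NQ$ fixed atoms.

The same article introduces *tall* probabilistic transformers. These are trees of softmax gates whose leaves are point masses moved by neural networks. Since the atoms now follow the input, one might hope that the number of atoms needed for each single $f(x)$ also suffices for the whole model. The difficulty is that optimal quantizers can jump as $x$ varies, and networks cannot. Two problems arise.

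1. **Problem 1 - Nearly Optimal Quantization.** *How many leaves are needed to come within a factor $1+\epsilon$ of the best $k$-point quantizer of $f(x)$, simultaneously for all $x$?*
2. **Problem 2 - Lossless Quantization.** *How many are needed to lose no factor at all?*

If $\mathcal X$ has dimension $d$, then at most $d+1$ locally optimal quantizers need to overlap at any input. So $k(d+1)$ leaves always suffice. Our main result determines when this product can be improved, and by how much.

**Informal Theorem 1 (The Price of Continuity).** *Up to absolute constants, the answer to Problem 1 is $d+k\min\{d,\log k,\log(1/\epsilon)\}$. The answer to Problem 2 is $d+k\min\{d,\log k\}$.*

The term $\log(1/\epsilon)$ is what one would pay to sample atoms from a mixture of optimal quantizers. The term $\log k$ comes from Euclidean geometry: two nearly optimal quantizers either nearly agree, or their midpoints offer a gain that pays for the sampling error.

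Independent sampling does not settle the problem, because one continuous choice must succeed at all inputs. Our second result removes this obstacle.

**Informal Theorem 2 (Continuous Randomized Rounding).** *For a $d$-parameter family of coverage problems, the expected performance of sampling $m$ items can be attained at every parameter by a continuous choice of at most $2m+2d+2$ items.*

**Connection to Earlier Work.** That ordered network outputs cannot follow unordered targets continuously is known as the responsibility problem [19, 8]. Van der Hoog et al. [9] study continuous $k$-centers along one-parameter families of planar point sets, using exactly $k$ centers, and bound the resulting ratio by $2$. The special case in which $f(x)$ is uniform on an orbit of a free finite group action is the covering problem of Martinez-Figueroa [15]. His lower bound, which uses the Hom-complexes of [3], has the same form as that in our Proposition 1.

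For a single measure, the use of extra centers to approach the optimal cost is classical [13, 14]. We know of no earlier bounds for nearly optimal continuous quantization over multi-parameter families beyond the partition-of-unity bound.

We borrow several ideas. Rounding along concave directions is the principle of pipage rounding [1]. Passing from a Hessian index bound to a deformation follows Andreotti and Frankel [2]. Our thinning step resembles the filtering of [13] and the successive sampling of [17]. The product structure in our main lower bound resembles Feige's partition systems [6].

### The Tall Probabilistic Transformer

Let $\mathcal X$ be a compact metric space and let $\varphi:\mathcal X\to\mathbb R^{d_0}$ be a continuous injective feature map. Fix a continuous non-polynomial activation function.

**Definition 1 (Tall Probabilistic Transformer).** Take a finite rooted tree. Each leaf outputs $\delta_{g\circ\varphi(x)}$, for a feedforward network $g$ of its own. Each internal node outputs the mixture of its children's outputs with weights $\operatorname{Softmax}\circ\,h\circ\varphi(x)$, for a network $h$ of its own. The output $\hat T(x)$ of the root is a *tall probabilistic transformer*.

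These are the leaves used in the tree-class of [11] and in the proof of its approximation theorem. Constant leaves give models with fixed atoms. The shape of the tree will play no role.

### 1.1 Notation

For $\mu\in\mathcal P_1(\mathbb R^D)$ and a non-empty finite set $A\subset\mathbb R^D$, put
$$c(\mu,A)=\int\operatorname{dist}(z,A)\,\mu(dz),\qquad e_k(\mu)=\inf_{\#A\le k}c(\mu,A).$$
Then $c(\mu,A)$ is the $\mathcal W_1$-distance from $\mu$ to the measures supported in $A$, and $e_k$ is the optimal quantization error [7]. Both are $1$-Lipschitz in $\mu$.

Given $f$, we write $c_x(A)=c(f(x),A)$ and $e_k(x)=e_k(f(x))$. In these expressions a tuple stands for the set of its entries. We write $|\cdot|$ for the Euclidean norm and $\dim$ for covering dimension. We set $\operatorname{dist}(z,\emptyset)=\infty$ and $\log(1/0)=\infty$.

## 2 Main Approximation Results

### 2.1 The Optimal Number of Leaves

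Let $N^\star(k,d,\epsilon)$ be the least integer $N$ with the following property. Whenever $\dim\mathcal X\le d$, $D\in\mathbb N_+$, $f:\mathcal X\to\mathcal P_1(\mathbb R^D)$ is continuous and $\eta>0$, some tall probabilistic transformer with at most $N$ leaves satisfies
$$\mathcal W_1\big(f(x),\hat T(x)\big)\le(1+\epsilon)\,e_k(x)+\eta\qquad\text{for all }x\in\mathcal X.\tag{1}$$

**Theorem 1 (Optimal Number of Leaves).** *There are absolute constants $C_1,C_2>0$ such that, for all $k\ge2$, $d\ge1$ and $0\le\epsilon\le\frac12$,*
$$C_1\le\frac{N^\star(k,d,\epsilon)}{d+k\min\{d,\log k,\log(1/\epsilon)\}}\le C_2 .$$
*The lower bound holds even if $\mathcal X=[0,1]^d$ and $e_k(x)$ in (1) is replaced by $\max_{x'}e_k(x')$. Moreover, for each $d\geq1$,*
$$\lim_{k\to\infty}N^\star(k,d,0)/k=d+1 .$$

Thus the partition-of-unity bound is asymptotically exact for lossless quantization when $d$ is fixed. It is far from optimal when $d$ is large: for $d\ge k\log k$, lossless quantization needs only $\Theta(d)$ leaves.

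The following supporting result identifies the point at which any guarantee first becomes possible.

**Proposition 1 (The Threshold).** *Let $k\geq2$ and $d\ge1$.*

*(i) With $k+d$ leaves, (1) can always be achieved with $2d+1$ in place of $1+\epsilon$.*

*(ii) There is a continuous $f$ on a compact $d$-manifold, with $e_k\equiv0$, such that every model with fewer than $k+d$ leaves has uniform error at least $1/k$.*

| Guarantee at every input, up to $\eta$ | Leaves needed |
|---|---|
| Some finite multiple of $e_k$ | exactly $k+d$ |
| $\frac32e_k$ | $\Theta(k+d)$ |
| $(1+\epsilon)e_k$ | $\Theta(d+k\min\{d,\log k,\log(1/\epsilon)\})$ |
| $e_k$ | $\Theta(d+k\min\{d,\log k\})$ |
| $e_k$, with $d$ fixed and $k\to\infty$ | $(1+o(1))\,k(d+1)$ |

*Table 1: Worst-case number of leaves.*

### 2.2 Continuous Randomized Rounding

Let $F$ be a finite set. A *selection* is a map $S:\mathcal X\to2^F$ such that $\{x:i\in S(x)\}$ is open for every $i\in F$. Equivalently, $S(x)$ is the support of a continuous vector of non-negative weights. A *coverage loss* is a function
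$$L_x(T)=\sum_{B\subseteq F}w_B(x)\,\mathbf 1\{B\cap T=\emptyset\},\qquad T\subseteq F,$$
whose coefficients $w_B$ are continuous and non-negative.

Given $y\in[0,\infty)^F$, let $\mathsf T_y$ be the random set that contains each $i$ independently with probability $1-\exp(-y_i)$. Then
$$\mathbb E\,L_x(\mathsf T_y)=\sum_Bw_B(x)\exp\Big(-\sum_{i\in B}y_i\Big).$$

**Theorem 2 (Continuous Randomized Rounding).** *Let $\dim\mathcal X\le d$ and let $L$ be a coverage loss. Let $y:\mathcal X\to[0,\infty)^F$ be continuous, with $\sum_iy_i(x)\le m$ for all $x$. For every $\eta>0$ there is a selection $T$ such that, for all $x$,*
$$\#T(x)\le2m+2d+2,\qquad L_x(T(x))<\mathbb E\,L_x(\mathsf T_{y(x)})+\eta .$$

The bound depends neither on $\#F$ nor on how rapidly $L$ varies with $x$.

## 3 Applications

The quantization estimates of [11] bound the number $Q$ of atoms needed for one measure. Theorem 1 turns any such estimate into a bound on the total number of atoms, with no covering number of $f(\mathcal X)$.

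**Corollary 1 (From Pointwise to Uniform Quantization).** *Let $f$ be continuous, with $e_Q(x)\le\epsilon_Q$ for all $x$, where $Q\geq2$. Let $d\ge1$, and suppose that either $\mathcal X$ or $f(\mathcal X)$ has dimension at most $d$. For every $\eta>0$, uniform error $\frac32\epsilon_Q+\eta$ is attained with $O(Q+d)$ leaves, and uniform error $\epsilon_Q+\eta$ with $O(d+Q\log Q)$ leaves.*

**Remark 1 (PAC Guarantees).** The extra leaves are the price of a guarantee at *every* input. Suppose instead that (1) may fail with probability $\eta$ under a given input distribution. Choose finitely many disjoint compact sets of total probability at least $1-\eta$, on each of which one $k$-tuple is nearly optimal. Tietze's theorem and Lemma 1 below then show that $k$ leaves suffice.

## 4 Conclusion

We have determined, up to absolute constants, how many continuously moving atoms are needed to compete with optimal quantization. The results count leaves and do not bound the sizes of the networks. Our lower bounds allow the output dimension $D$ to grow, so smaller counts may hold for fixed $D$. We do not know whether the factor $2d+1$ in Proposition 1 can be replaced by an absolute constant.

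## Appendix A: Background

We use the following standard facts, for $\dim\mathcal X\le d$.

**(F1)** Every open cover of $\mathcal X$ has a finite open refinement $(V_a)$ in which each point lies in at most $d+1$ sets. A subordinate partition of unity $\phi=(\phi_a)$ maps $\mathcal X$ into the nerve of $(V_a)$, a simplicial complex of dimension at most $d$ [5].

**(F2)** Every open cover has a finite closed refinement that is a union of $d+1$ families, each consisting of disjoint sets [18].

**(F3)** For a smooth function $\Psi$ on an open subset of $\mathbb R^s$ and almost every linear $\ell$, all critical points of $\Psi+\ell$ are non-degenerate. The points that converge under the negative gradient flow to a non-degenerate critical point of index $i$ form an immersed smooth manifold of codimension $i$ [4].

**(F4)** Every continuous odd map $S^d\to\mathbb R^d$ has a zero [16].

**(F5)** Let $A_1,\dots,A_n$ be closed subsets of a simplex with vertices $1,\dots,n$. If, for every $I$, the face spanned by $I$ lies in $\bigcup_{i\in I}A_i$, then $\bigcap_iA_i\ne\emptyset$ [10].

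## Appendix B: Proof of the Upper Bounds

### B.1 Technical Lemmata

The first lemma reduces both problems to the choice of continuous positions.

**Lemma 1 (Weights and Networks).** *Let $f$ and $Z=(z_1,\dots,z_N):\mathcal X\to(\mathbb R^D)^N$ be continuous, and let $\eta>0$. There are continuous positive weights $w_n$, summing to $1$, such that*
$$\mathcal W_1\Big(f(x),\sum_nw_n(x)\delta_{z_n(x)}\Big)\le c_x(Z(x))+\eta .$$
*On any tree with $N$ leaves, some tall probabilistic transformer satisfies this bound with $2\eta$ in place of $\eta$. Conversely, a model with leaf positions $Z$ has error at least $c_x(Z(x))$ at $x$.*

*Proof.* Let $\pi(z,x)=\operatorname{Softmax}\big((-\beta|z-z_n(x)|)_n\big)$ and $w_n(x)=\int\pi_n(z,x)\,f(x)(dz)$. These weights are positive. They are continuous because $\pi$ is Lipschitz in $z$ and in the positions. Sending $z$ to $z_n(x)$ with probability $\pi_n(z,x)$ costs at most $\operatorname{dist}(z,Z(x))+\beta^{-1}\log N$. Take $\beta$ large.

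At each internal node, give each child the logit equal to the logarithm of the total weight of the leaves below it. This reproduces $w$. The logits and positions are continuous functions on the compact set $\varphi(\mathcal X)$, so networks approximate them uniformly [12]. The converse is immediate. ∎

**Lemma 2 (Sliding Lemma).** *Let $\Sigma$ be a compact metric space with $\dim\Sigma\le m$, and let $N\ge k+m+1$. Fix $o_1,\dots,o_k\in\mathbb R^D$ and $\delta>0$. Every continuous $Z:\Sigma\to(\mathbb R^D)^N$ is homotopic to a constant through maps $Z_t$ satisfying*
$$\operatorname{dist}(o_i,Z_t(x))\le\operatorname{dist}(o_i,Z(x))+\delta\qquad\text{for all }i,x,t.$$

*Proof.* We induct on $k$. For $k=0$, contract linearly.

Let $k\geq1$. By (F1), choose a cover $V_1,\dots,V_J$ and indices $n(i,a)$ such that
$$|o_i-z_{n(i,a)}(x)|<\operatorname{dist}(o_i,Z(x))+\delta/2\qquad(x\in V_a).$$
Cut $[0,1]$ into $k$ equal intervals, and also into consecutive intervals of lengths $\phi_1(x),\dots,\phi_J(x)$. Let $p_{i,a}(x)$ be the length of the overlap of the $i$-th interval of the first partition with the $a$-th interval of the second.

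These functions are continuous. At most $k+m$ of them are non-zero at any $x$, since the second partition has at most $m+1$ non-degenerate intervals. For each $i$, some $p_{i,a}(x)$ is at least $1/(kJ)$.

Call slot $n$ *busy* at $x$ if $n=n(i,a)$ for some pair with $p_{i,a}(x)\ge1/(kJ)$. Each slot is busy on a closed set, and at each point some slot is not busy. Hence there are continuous $\chi_n:\Sigma\to[0,1]$ that vanish where $n$ is busy and satisfy $\max_n\chi_n=1$.

Move each $z_n$ linearly to $z_n+\chi_n(z_1-z_n)$. Busy slots stay fixed, so the required inequalities hold with $\delta/2$. Wherever slot $1$ is busy, another slot now coincides with it. Thus slots $2,\dots,N$ alone satisfy the inequalities with $\delta/2$.

Now slide slot $1$ to $o_1$. Then apply the induction hypothesis to the other slots and to $o_2,\dots,o_k$, with tolerance $\delta/2$. ∎

**Proof of Proposition 1(i).** Fix $\delta>0$. Choose a cover as in (F1) such that $f(V_a)$ has diameter less than $\delta$ for every $a$. For each simplex $\tau$ of the nerve, pick $x_\tau\in\bigcap_{a\in\tau}V_a$. Pick also a measure $\nu_\tau$ with at most $k$ atoms, within distance $e_k(x_\tau)+\delta$ of $f(x_\tau)$. For $\tau'\subset\tau$ we have
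$$|e_k(x_\tau)-e_k(x_{\tau'})|\le\delta,\qquad\mathcal W_1(\nu_\tau,\nu_{\tau'})\le2e_k(x_\tau)+4\delta .$$

We construct a continuous $(k+d)$-tuple $Z$ on the nerve such that, on every $j$-simplex $\tau$,
$$c(\nu_\tau,Z)\le2j\,e_k(x_\tau)+b_j\delta,\qquad b_0=0,\quad b_j=b_{j-1}+2j+3 .$$
At a vertex, list the atoms of $\nu_\tau$ with repetitions. On the boundary of a $j$-simplex, the induction hypothesis gives the bound with $b_j-1$ in place of $b_j$. Lemma 2, applied to $\partial\tau$ and the atoms of $\nu_\tau$, extends $Z$ over $\tau$ at the cost of one more $\delta$.

It follows that
$$c_x\big(Z(\phi(x))\big)\le(2d+1)e_k(x)+(b_d+2d+3)\delta .\tag{2}$$
Lemma 1 completes the proof. ∎

**Lemma 3 (Compression Lemma).** *Let $P$ be a convex polytope, $P'$ a union of faces, and $G:P\to\mathbb R$ continuous. On the relative interior of every face not contained in $P'$, assume that $G$ is smooth and that, at each point, its Hessian is negative semidefinite on some $(d+1)$-dimensional subspace.*

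*Let $\mathbb B$ be a closed ball of dimension at most $d$, and let $\psi:\mathbb B\to\{G<t\}$ be continuous with $\psi(\partial\mathbb B)\subseteq P'$. Then $\psi$ is homotopic within $\{G<t\}$, relative to $\partial\mathbb B$, to a map into $P'$.*

*Proof.* We treat the faces not contained in $P'$ one at a time, in order of decreasing dimension. Let $C$ be the current face and $C^\circ$ its relative interior. It suffices to push $\psi$ from $C^\circ$ to $\partial C$, leaving all other values fixed. Choose $\delta>0$ with $G\circ\psi<t-4\delta$.

Let $q=-\sum_\alpha\log\ell_\alpha$, where the affine functions $\ell_\alpha$ are positive on $C^\circ$ and define the facets of $C$. Then $q$ has positive definite Hessian and tends to $\infty$ at $\partial C$. For large $h$, the set $C_h=\{q\le h\}$ is a smooth compact convex body in $C^\circ$. Take $h$ so large that pushing $C\setminus\operatorname{int}C_h$ radially onto $\partial C$, from the minimizer of $q$, changes $G$ by less than $\delta$.

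Define
$$\Psi=G-\tfrac\delta2\exp\big(\beta(q-h)\big)+\ell .$$
Choose $\beta$ large, and then a small generic linear function $\ell$. This ensures that:

- $|\Psi-G|<\delta$ on $C_h$;
- $-\nabla\Psi$ points strictly outwards along $\partial C_h$;
- all critical points of $\Psi$ are non-degenerate.

The exponential term has positive definite Hessian. Therefore every critical point has index at least $d+1$.

A trajectory of $-\nabla\Psi$ starting in $C_h$ either reaches $\partial C_h$ or converges to a critical point. By transversality, the points of the first kind form a relatively open set, on which the exit time is continuous. The remaining points form a compact set $W\subset\operatorname{int}C_h$. By (F3), $W$ is covered by countably many smooth submanifolds of codimension at least $d+1$.

Smooth $\psi$ near $\psi^{-1}(W)$ and add a small generic constant vector there, using a cutoff compactly supported in $\psi^{-1}(C^\circ)$. Since $\dim\mathbb B\le d$, the perturbed map misses $W$. We can keep the increase in $G$ below $\delta$.

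Next, flow each value in $C_h$ until it reaches $\partial C_h$. Since $\Psi$ decreases, $G$ increases by less than $2\delta$. Finally, push radially onto $\partial C$. The total increase is less than $4\delta$. ∎

The next lemma is the only place where the upper bound needs the norm to be Euclidean.

**Lemma 4 (Stability Near Optimal Quantizers).** *Fix $\mu\in\mathcal P_1(\mathbb R^D)$, and write $c=c(\mu,\cdot)$ and $e=e_k(\mu)$. Let $0<\eta\le E$ and $\Delta=e-e_{k+1}(\mu)+\eta$. Let $(O_a)$ be finitely many sets with $\#O_a\le k$ and $c(O_a)\le e+\eta$. For a probability vector $(\phi_a)$, put $r=\sum_a\phi_a\operatorname{dist}(\cdot,O_a)$.*

*Suppose that $\#A\le M$ and $c(A)\le e+E$. If the finite set $A'$ contains a point within distance $2r(s)+\eta$ of each $s\in A$, then*
$$c(A')<e+130\big(E+\min\{e,Mk\Delta\}\big).$$

*Proof.* Choose vectors $h_s$ with $|h_s|\le2r(s)$ and $\operatorname{dist}(s+h_s,A')\le\eta$. Put $A^\pm=\{s\pm h_s:s\in A\}$, so that $c(A')\le c(A^+)+E$. For each $z$, let $s=s(z)$ be a nearest point of $A$, and let $\rho=|z-s|$.

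Since $r$ is $1$-Lipschitz, $\operatorname{dist}(z,A^+)\le3\rho+2r(z)$. Hence
$$c(A^+)\le e+4e+5E .\tag{3}$$

For the other estimate, note that adding one point to $O_a$ lowers its cost by at most $\Delta$. Summing over the points of any finite set $Y$ gives
$$\int\big(\operatorname{dist}(z,O_a)-\operatorname{dist}(z,Y)\big)_+\,\mu(dz)\le\#Y\cdot\Delta .\tag{4}$$

Let $o=o(z)$ be a nearest point of $O_a$. Put $p=(s+o)/2$ and $R=\max\{\rho,|z-o|\}$. The parallelogram law gives
$$\tfrac14|s-o|^2\le R^2-|z-p|^2\le2R\,(R-|z-p|).$$
The function $H_\rho(t)=t^2/(\rho+t)$, with $H_0(0)=0$, is increasing and convex on $[0,\infty)$. Since $R\le\rho+|s-o|$, we obtain
$$H_\rho(\operatorname{dist}(s,O_a))\le8(R-|z-p|).$$

Now decompose
$$R-|z-p|=(\rho-|z-o|)+(|z-o|-\rho)_++(|z-o|-|z-p|).$$
The first term has integral at most $E$. By (4), the other two have integrals at most $M\Delta$ and $Mk\Delta$, because $p$ takes at most $Mk$ values. Averaging over $a$ and using convexity gives
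$$\int H_\rho(r(s))\,d\mu\le8(E+2Mk\Delta).$$

A second use of the parallelogram law gives
$$|z-s-h_s|+|z-s+h_s|\le2\sqrt{\rho^2+4r(s)^2}\le2\rho+8H_\rho(r(s)).$$
Therefore $c(A^+)+c(A^-)\le2(e+E)+64(E+2Mk\Delta)$. By (4), $c(A^-)\ge e-M\Delta$. Thus
$$c(A^+)\le e+66E+129Mk\Delta .$$
Together with (3), this proves the lemma. ∎

### B.2 Proof of Theorem 2

**Step 1 - A Function That Is Concave in Half of All Directions.** Define
$$P=\Big\{v\in[0,1]^F:\sum_i(1-v_i)\le2m\Big\},\qquad G_x(v)=\sum_Bw_B(x)\prod_{i\in B}\sqrt{v_i}.$$
The point $v^0(x)=(\exp(-2y_i(x)))_i$ lies in $P$, and $G_x(v^0(x))=\mathbb E\,L_x(\mathsf T_{y(x)})$.

Let $P'$ consist of the points of $P$ with at most $2d+2$ coordinates in $(0,1)$. It is a union of faces. We check the hypothesis of Lemma 3 for $G_x$.

On the relative interior of a face, the set $I$ of coordinates lying in $(0,1)$ is constant. The tangent space has codimension at most $1$ in $\mathbb R^I$. For $\xi\in\mathbb R^I$, the second derivative of $G_x$ in the direction $(2v_i\xi_i)_{i\in I}$ is
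$$\sum_Bw_B(x)\prod_{i\in B}\sqrt{v_i}\;\Big[\Big(\sum_{i\in B\cap I}\xi_i\Big)^2-2\sum_{i\in B\cap I}\xi_i^2\Big]=\xi^\top H\xi-2\sum_{i\in I}H_{ii}\xi_i^2 ,$$
where $H$ is a positive semidefinite matrix.

Rescale the coordinates so that every diagonal entry of $H$ is $0$ or $1$. Coordinates with $H_{ii}=0$ do not affect the form. On the remaining coordinates the eigenvalues of $H$ have average $1$, so at most half of them exceed $2$. The form is therefore negative semidefinite on a subspace of dimension at least $\lceil\#I/2\rceil$.

If $\#I\ge2d+3$, this subspace meets the tangent space in dimension at least $d+1$, as required.

**Step 2 - Compressing the Whole Family.** Put $\tilde G_x=G_x-G_x(v^0(x))$ and $\delta=\eta/(d+2)$. Take a cover as in (F1), with points $x_\tau\in\bigcap_{a\in\tau}V_a$. Let $\bar v$ be the map from the nerve to $P$ that is affine on simplices and sends each vertex $a$ to $v^0(x_a)$. By uniform continuity, a sufficiently fine cover ensures that:

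- $\sup_P|\tilde G_x-\tilde G_{x'}|<\delta$ whenever $x$ and $x'$ lie in a common $V_a$;
- $\tilde G_{x_\tau}\circ\bar v<\delta$ on every simplex $\tau$.

We construct a homotopy from $\bar v$ to a map $\hat v$ into $P'$, along which $\tilde G_{x_\tau}<(j+1)\delta$ on each $j$-simplex $\tau$. We induct on $j$. The homotopy is already defined on
$$(\tau\times\{0\})\cup(\partial\tau\times[0,1]),$$
and satisfies the required bound there. This set is a $j$-ball whose boundary is mapped into $P'$. Lemma 3 extends the homotopy to $\tau\times[0,1]$, with $\tau\times\{1\}$ mapped into $P'$.

The continuous map $v=\hat v\circ\phi:\mathcal X\to P'$ now satisfies $\tilde G_x(v(x))<\eta$.

**Step 3 - Reading Off the Selection.** Set $T(x)=\{i:v_i(x)<1\}$. At most $2m$ coordinates of $v(x)$ equal $0$, and at most $2d+2$ lie in $(0,1)$. So $\#T(x)\le2m+2d+2$.

If $B\cap T(x)=\emptyset$, then $\prod_{i\in B}\sqrt{v_i(x)}=1$. Hence $L_x(T(x))\le G_x(v(x))$, which completes the proof. ∎

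### B.3 Proof of the Upper Bound in Theorem 1

First, $N^\star\le k(d+1)$. By (F2), cover $\mathcal X$ by $d+1$ families of disjoint closed sets, on each of which one fixed $k$-tuple is nearly optimal. Each family defines a continuous $k$-tuple on its union. Extend these tuples by Tietze's theorem, concatenate them, and apply Lemma 1.

It remains to prove
$$N^\star=O\big(d+k\min\{\log k,\log(1/\epsilon)\}\big).\tag{5}$$

**Comment:** *We start with a large accurate selection. We repeatedly discard three quarters of it, and then repair the loss of accuracy with a few new points.*

**Step 1 - Setup.** Fix $\eta>0$. Choose a cover as in (F1), together with sets $O_a$ and $O_a'$ of at most $k$ and $k+1$ points respectively, such that on $V_a$
$$c_x(O_a)<e_k(x)+\eta,\qquad c_x(O_a')<e_{k+1}(x)+\eta .$$
Let $F$ be the union of all these sets, and define
$$E=\epsilon e_k+4\eta,\qquad\Delta=e_k-e_{k+1}+\eta,\qquad r_x=\sum_a\phi_a(x)\operatorname{dist}(\cdot,O_a).$$
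Call a selection $S$ *accurate* if $c_x(S(x))<e_k(x)+E(x)$ for all $x$. The selection $x\mapsto\bigcup_{a:\,x\in V_a}O_a$ is accurate and has size at most $k(d+1)$.

We use two observations.

*Localization.* Suppose that $S$ is a selection and $c_x(S(x))<\Gamma(x)$, with $\Gamma$ continuous. Near any $x_0$ we have $S(x_0)\subseteq S(x)$ and $c_x(S(x_0))<\Gamma(x)$. So there are a finite partition of unity $(\lambda_j)$ and sets $A_j\subseteq F$ with
$$A_j\subseteq S(x),\qquad c_x(A_j)<\Gamma(x)\qquad(x\in\operatorname{supp}\lambda_j).\tag{6}$$

*Examples of coverage losses.* Let $h:[0,\infty]\to[0,\infty)$ be non-decreasing. Sorting $F$ by distance from a point $z$ shows that $T\mapsto h(\operatorname{dist}(z,T))$ is a non-negative combination of the indicators $\mathbf 1\{B\cap T=\emptyset\}$. The same holds for non-negative sums and finite integrals of such functions. By Möbius inversion, the coefficients are continuous in $x$ whenever the values $L_x(T)$ are.

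**Step 2 - Thinning.** Let $S$ be accurate, with $\#S(x)\le M\le k(d+1)$. Apply (6) with $\Gamma=e_k+E$. For $s\in F$, let $X_s$ be the union of the sets $\operatorname{supp}\lambda_j$ with $s\in A_j$. Choose a continuous $u_s:\mathcal X\to[0,1]$ that equals $1$ on $X_s$ and vanishes wherever $s\notin S(x)$. Then $\sum_su_s\le M$.

Consider
$$L_x(T)=\sum_su_s(x)\min\Big\{1,\ \eta^{-1}\big(\operatorname{dist}(s,T)-2r_x(s)\big)_+\Big\},\qquad y=4\sum_a\phi_a\mathbf 1_{O_a}.$$
By Markov's inequality, the sets $O_a$ within distance $2r_x(s)$ of $s$ carry at least half of the weight $\phi(x)$. So the closed ball of that radius about $s$ has $y(x)$-mass at least $2$. It follows that $\mathbb E\,L_x(\mathsf T_{y(x)})\le\exp(-2)M$.

Theorem 2 gives a selection $T$ with
$$\#T(x)\le8k+2d+2,\qquad L_x(T(x))<M/4 .$$
The sets
$$K_s=\{x\in X_s:\operatorname{dist}(s,T(x))\ge2r_x(s)+\eta\}$$
are closed, because $x\mapsto\operatorname{dist}(s,T(x))$ is upper semicontinuous. Each $x$ lies in at most $M/4$ of them. By compactness, the same is true of sufficiently small open neighbourhoods $K_s'$ of these sets.

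Define the selection $S'(x)=T(x)\cup\{s:x\in K_s'\}$. If $x\in\operatorname{supp}\lambda_j$, then every $s\in A_j$ lies within distance $2r_x(s)+\eta$ of $S'(x)$. Lemma 4 therefore gives
$$c_x(S'(x))<\Gamma'(x),\qquad\Gamma'=e_k+130\big(E+\min\{e_k,Mk\Delta\}\big).$$

**Step 3 - Repair.** Put
$$\theta=\frac1{520}\max\Big\{\epsilon,\frac1{k^2(d+1)}\Big\},\qquad t=\log(1/\theta).$$
Apply (6) to $S'$ and $\Gamma'$, obtaining $\lambda'_j$ and $A'_j$. Consider
$$L'_x(T)=\sum_j\lambda'_j(x)\,c_x(A'_j\cup T),\qquad y'=t\sum_a\phi_a\mathbf 1_{O_a'}.$$

Fix $x$ and $z$, and let $q(\rho)=\sum_a\phi_a(x)\mathbf 1\{\operatorname{dist}(z,O_a')\le\rho\}$. The random set $\mathsf T_{y'(x)}$ misses the closed ball of radius $\rho$ about $z$ with probability at most
$$\exp(-tq(\rho))\le\theta+(1-\theta)(1-q(\rho)).$$
Integrate over $0\le\rho\le\operatorname{dist}(z,A'_j)$, then integrate over $z$ and average over $j$. This gives
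$$\mathbb E\,L'_x(\mathsf T_{y'(x)})\le\theta\,\Gamma'(x)+(1-\theta)\big(e_{k+1}(x)+\eta\big).$$

Theorem 2 supplies a selection $T'$ of size at most $2t(k+1)+2d+2$ that attains this bound up to $\eta$. For $S''=S'\cup T'$ we obtain
$$c_x(S''(x))\le L'_x(T'(x))<e_k+130\theta\big(E+\min\{e_k,Mk\Delta\}\big)-(1-\theta)\Delta+3\eta ,$$
where all functions on the right are evaluated at $x$.

By the choice of $\theta$, and since $M\le k(d+1)$,
$$130\theta E\le\tfrac14\epsilon e_k+\eta,\qquad130\theta\min\{e_k,Mk\Delta\}\le\tfrac14(\epsilon e_k+\Delta).$$
Hence $c_x(S''(x))<e_k+\epsilon e_k+4\eta$. In other words, $S''$ is accurate. Its size is at most $M/4+m_0$, where
$$m_0=8k+2t(k+1)+4d+4 .$$
As long as $M>2m_0$, Steps 2 and 3 replace $M$ by at most $3M/4$. After finitely many rounds we have an accurate selection $S$ of size at most $2m_0$.

**Step 4 - Assigning Points to Leaves.** Apply (6) to this final selection. By Lemma 1, there are continuous measures $\nu_j(x)$ supported on $A_j$ with $\mathcal W_1(f(x),\nu_j(x))\le c_x(A_j)+\eta$.

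The continuous measure $\nu(x)=\sum_j\lambda_j(x)\nu_j(x)$ is supported in $S(x)$. By convexity of $\mathcal W_1$, it lies within $(1+\epsilon)e_k(x)+5\eta$ of $f(x)$. Apply (2) to $\nu$, with $\lfloor2m_0\rfloor$ in place of $k$. We obtain a continuous tuple $Z$ of length at most $2m_0+d$ with $c(\nu(x),Z(x))\le\eta$. Therefore
$$c_x(Z(x))\le(1+\epsilon)e_k(x)+6\eta .$$

Since $\eta$ is arbitrary, Lemma 1 gives $N^\star\le2m_0+d$. Finally,
$$t=\log520+\min\{\log(1/\epsilon),\log(k^2(d+1))\},\qquad k\log(d+1)\le k\log k+d+1 .$$
This proves (5). ∎

**Proof of Corollary 1.** Take $k=Q$ and $\epsilon=\frac12$ or $\epsilon=0$. If $\dim f(\mathcal X)\le d$, construct the tuple $Z$ for the inclusion $f(\mathcal X)\subset\mathcal P_1(\mathbb R^D)$, and apply Lemma 1 to $Z\circ f$. ∎

## Appendix C: Proof of the Lower Bounds

By Lemma 1, it suffices to bound $\max_xc_x(Z(x))$ from below for continuous $N$-tuples $Z$.

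### C.1 Proof of Proposition 1(ii)

For $v\in S^d$, define a map on real projective space by
$$f([v])=\frac1k\Big(\delta_v+\delta_{-v}+\sum_{i=1}^{k-2}\delta_{p_i}\Big),\qquad p_i=(3i,0,\dots,0).$$
The open unit balls about its $k$ atoms are disjoint. Suppose that $c_x(Z(x))<1/k$ for every $x$. Then each of these balls contains an entry of $Z(x)$, so $N\geq k$. Put
$$a_n(v)=\big(1-|z_n([v])-v|\big)_+,\qquad\alpha_n(v)=\frac{a_n(v)}{\sum_la_l(v)}-\frac{a_n(-v)}{\sum_la_l(-v)}.$$
The vector $\alpha(v)$ is continuous, odd and non-zero. Its entries sum to zero, and at least $k-2$ of them vanish. By invertibility of Vandermonde matrices, the odd map
$$v\mapsto\Big(\sum_nn^j\alpha_n(v)\Big)_{j=1}^{N-k+1}$$
has no zero. By (F4), $N\ge k+d$. ∎

The same example gives
$$N\ge k+\lfloor d/2\rfloor\tag{7}$$
on $[0,1]^d$, for targets with $e_k\equiv0$. For $d=1$, a constant target with $k$ atoms suffices. For $d\ge2$, use Whitney's theorem to embed the projective space of dimension $\lfloor d/2\rfloor$ in the open cube. Extend $f$ by shrinking $\pm v$ to the origin across a tubular neighbourhood.

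### C.2 Proof of the Lower Bound in Theorem 1

We show that, for every integer $2\le n\le d+1$, the number of leaves must satisfy
$$N\ge nk\Big(1-\big(8n\epsilon+288\,n^4k^{-1/5}\big)^{1/n}\Big).\tag{8}$$
We may assume that $N\le nk$.

**Step 1 - The Target.** Let $\mathcal X_n=\{x\in[0,1]^n:\max_ix_i=1\}$. Radial projection identifies $\mathcal X_n$ with an $(n-1)$-simplex and preserves which coordinates vanish. In particular, $\mathcal X_n$ is homeomorphic to $[0,1]^{n-1}$. Composing with a coordinate projection transfers the example to $[0,1]^d$.

Write $[k]=\{1,\dots,k\}$. Take orthonormal coordinate vectors $\mathbf b_{i,j}$, for $i\le n$ and $j\in[k]$, and $\mathbf b_u$, for $u\in[k]^n$. Let $f(x)$ be the law of
$$Y_x(u)=\sum_{i=1}^nx_i\mathbf b_{i,u_i}+\sqrt{n-|x|^2}\;\mathbf b_u ,$$
where $u$ is uniform on $[k]^n$. Note that $|Y_x(u)|^2=n$. If $x_i=1$, then $|Y_x(u)-\mathbf b_{i,u_i}|^2=n-1$. Hence $e_k(x)\le\sqrt{n-1}$ for all $x$.

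**Step 2 - An Input at Which the Leaves Are Spread Thinly.** Define
$$\gamma_{i,j}(x,z)=2x_iz_{i,j}-|z|^2\le1 .$$
For fixed $x$ and $z$, the sum of two such quantities with distinct index pairs is at most $1$. So at most one of them exceeds $\frac12$.

Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[\frac34,\infty)$. Put
$$s_i(x)=\sum_{l=1}^N\sum_{j=1}^k\chi\big(\gamma_{i,j}(x,z_l(x))\big).$$
Then $\sum_is_i\le N$, and $s_i(x)=0$ when $x_i=0$. Apply (F5) to the closed sets $\{s_i=\max_{i'}s_{i'}\}$. This gives an input $x$ at which $s_i(x)\le N/n$ for every $i$. Fix this $x$.

Call $(i,j)$ *served* if $\gamma_{i,j}(x,z_l(x))\ge\frac34$ for some $l$. Call $u$ *unserved* if none of the pairs $(i,u_i)$ is served. For each $i$, at most $N/n$ pairs $(i,j)$ are served. Hence $u$ is unserved with probability at least
$$p=\Big(1-\frac N{nk}\Big)^n .$$

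**Step 3 - Other Leaf Positions Cannot Compensate.** Put $\kappa=k^{-1/5}$. A leaf position $z$ with $|z|>2\sqrt n$ is at distance more than $\sqrt n$ from every $Y_x(u)$. Any other position has at most $H=4n/\kappa^2$ *heavy* coordinates, meaning coordinates of absolute value greater than $\kappa$.

Call $u$ *exceptional* if, for some leaf of the second kind, either the coordinate $u$ is heavy or two of the coordinates $(i,u_i)$ are heavy. This has probability at most
$$N\big(Hk^{-n}+H^2k^{-2}\big)\le32n^3\kappa .$$

If $u$ is not exceptional and $z$ is a leaf of the second kind, then $\langle Y_x(u),z\rangle\le x_iz_{i,u_i}+2n\kappa$ for some $i$. Consequently,
$$|Y_x(u)-z|^2\ge n-\gamma_{i,u_i}(x,z)-4n\kappa .$$
We use $\sqrt{(a-b)_+}\ge\sqrt a-b$ for $a\ge1$ and $b\ge0$, together with $\sqrt{n-3/4}-\sqrt{n-1}\ge1/(8\sqrt n)$. For every non-exceptional $u$, these give
$$\operatorname{dist}(Y_x(u),Z(x))\ge\sqrt{n-1}+\frac{\mathbf 1\{u\text{ unserved}\}}{8\sqrt n}-4n\kappa .$$
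The right-hand side never exceeds $\sqrt n$. Averaging over all $u$ therefore yields
$$c_x(Z(x))\ge\sqrt{n-1}+\frac p{8\sqrt n}-36\,n^{7/2}\kappa .$$

If uniform error $(1+\epsilon)\sqrt{n-1}+\eta$ is attainable for every $\eta>0$, then $p\le8n\epsilon+288n^4\kappa$. This is (8).

**Step 4 - Conclusion.** Let $\Lambda=\min\{\log k,\log(1/\epsilon)\}$. If $\Lambda<80$, then (7) already gives the lower bound in Theorem 1.

Otherwise take $n=\min\{d+1,\lfloor\Lambda/40\rfloor\}\ge2$. Then
$$8n\epsilon+288n^4k^{-1/5}\le296n^4\exp(-8n)\le2^{-n}.$$
So (8) gives $N\ge nk/2\ge k\min\{d,\Lambda\}/160$. Together with (7), this proves the lower bound.

Finally, take $\epsilon=0$ and $n=d+1$ in (8), and let $k\to\infty$. Since $N^\star\le k(d+1)$, we obtain $N^\star(k,d,0)/k\to d+1$. ∎

## References

1. A. Ageev, M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.* 8 (2004).
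2. A. Andreotti, T. Frankel. The Lefschetz theorem on hyperplane sections. *Ann. of Math.* 69 (1959).
3. E. Babson, D. Kozlov. Complexes of graph homomorphisms. *Israel J. Math.* 152 (2006).
4. A. Banyaga, D. Hurtubise. *Lectures on Morse Homology.* Kluwer, 2004.
5. R. Engelking. *Dimension Theory.* North-Holland, 1978.
6. U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM* 45 (1998).
7. S. Graf, H. Luschgy. *Foundations of Quantization for Probability Distributions.* Springer, 2000.
8. B. Hayes, C. Saitis, G. Fazekas. The responsibility problem in neural networks with unordered targets. arXiv:2304.09499.
9. I. van der Hoog, M. van Kreveld, W. Meulemans, K. Verbeek, J. Wulms. Topological stability of kinetic $k$-centers. arXiv:1810.00794.
10. B. Knaster, C. Kuratowski, S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fund. Math.* 14 (1929).
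11. A. Kratsios. Universal regular conditional distributions via probabilistic transformers. *Constr. Approx.* (2023). arXiv:2105.07743.
12. M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6 (1993).
13. J.-H. Lin, J. Vitter. $\epsilon$-approximations with minimum packing constraint violation. *STOC*, 1992.
14. K. Makarychev, Y. Makarychev, M. Sviridenko, J. Ward. A bi-criteria approximation algorithm for $k$-means. *APPROX*, 2016.
15. F. Martinez-Figueroa. Generalized Borsuk graphs. arXiv:2110.06453.
16. J. Matoušek. *Using the Borsuk–Ulam Theorem.* Springer, 2003.
17. R. Mettu, C. G. Plaxton. Optimal time bounds for approximate clustering. *Machine Learning* 56 (2004).
18. P. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.* 71 (1965).
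19. Y. Zhang, J. Hare, A. Prügel-Bennett. FSPool: learning set representations with featurewise sort pooling. *ICLR*, 2020.
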